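\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}

\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\ii{\mathrm{i}}

\title{Optimal Higher-Order Bounds for Jensen's Gap\\ with Applications to Log-Likelihood Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jensen's gap $\E f(X)-f(\E X)$ is the error made by exchanging a function with an expectation, and for $f=-\log$ it is the error of the evidence lower bound. When $f^{(2k)}\geq 0$, Mazur, Dziarmaga, Ko\'scielniak and Struski enclose the gap between two Taylor sums. Under the same hypothesis, and using only the terms of those sums, we enclose it in an explicit subinterval that is at most $\kappa_k$ times as long. Here $\kappa_2=1/9$ and $\kappa_k\sim 4e^{-4G(2k-1)/\pi}$, where $G$ is Catalan's constant. The result holds in every dimension, the factor $\kappa_k$ is attained, and no shorter interval can be deduced from these terms. For scalar variables we also construct upper and lower bounds of Gauss type, which converge in cases where the Taylor bounds diverge. Finally, for the logarithm of a log-normal variable, we determine exactly how well integer moments can locate the gap.
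\end{abstract}

\section{Introduction}

Jensen's inequality \cite{jensen} gives the sign of the quantity
\begin{equation}
\mathcal{JG}(f,X)=\E f(X)-f(\E X),
\end{equation}
known as \emph{Jensen's gap}, when $f$ is convex. Many applications also need its size. In variational inference, for instance, $X$ is an importance weight, $f=-\log$, and the gap is the distance between the log-likelihood and the training objective \cite{kingma,burda}.

Mazur et al.\ \cite{mazur} recently obtained two-sided bounds of arbitrary order. Their main theorem assumes $f^{(2k)}\geq0$ and uses two Taylor expansions. The expansion at $\E X$ gives a lower bound, and the expansion at $X$ gives an upper bound. No bound on the support of $X$ or on the size of $f^{(2k)}$ is required. However, each of the two estimates ignores the terms computed for the other one. This raises the question of what all the terms together imply.

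In this paper, we answer that question exactly. We find the set of values of the gap that are compatible with the Taylor terms (Theorems~\ref{thm:main} and~\ref{thm:optimal}). For every function and every distribution, it is shorter than the interval of \cite{mazur} by a factor of at least $9$, $89$ and $911$ for $k=2,3,4$, and the best such factor grows like $(10.30\ldots)^k$. The same gain is achieved by linear bounds with fixed coefficients, and it extends to random vectors. We then treat the situation in which $f$ can be evaluated at freely chosen points, and give a family of bounds that contains the classical Gauss lower bound together with new upper bounds (Theorem~\ref{thm:nodes}). For the log-normal distribution, the main example of \cite{mazur}, we express the limiting accuracy of moment methods by a theta function (Theorem~\ref{thm:lognormal}).

\section{Related Work}

Among bounds based on Taylor's formula, those of Liao and Berg \cite{liao} and Lee et al.\ \cite{lee} use the extreme values of a normalized remainder, which are often infinite on unbounded domains. Mishra \cite{mishra} gives refinements under boundedness assumptions on derivatives and lists the multivariate case as future work. Struski et al.\ \cite{struski} use the upper bound $\mathrm{cov}\{X,f'(X)\}$ to evaluate variational autoencoders, and a tangent upper bound has since been applied to diffusion language models \cite{tube}. The higher-order theorem of \cite{mazur} is the closest result to ours.

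A second approach fixes $f$ and optimizes over all distributions with prescribed moments. For Chebyshev systems this is the Chebyshev--Markov--Krein theory \cite{ks}, and Timpanaro \cite{timpanaro} gives a general convex formulation aimed at Jensen's gap. If $f^{(2k)}\geq0$, the best lower bound from $2k-1$ ordinary moments is the Gauss quadrature sum. On an unbounded domain, these moments generally give no upper bound. Theorem~\ref{thm:nodes} applies this theory to Chebyshev systems built from the derivatives of $f$.

Our tools are classical. The integration by parts is Darboux's formula \cite{darboux}, and the coefficients in \eqref{eq:h} below are those of the Hermite--Obreshkov formula \cite{obreshkov}. For interpolation by higher-order convex functions, which underlies our optimality argument, see \cite{popoviciu,pinkus}. The range of the next moment of a measure on $[0,1]$ is described in \cite{shapley,ks}. To compute $\kappa_k$ we use the Bernstein--Szeg\H{o} construction \cite[Section 2.6]{szego}, with the factorization familiar from Butterworth filters. The log-normal computation uses the Stieltjes--Wigert polynomials \cite[Section 2.7]{szego}, and the underlying two-sided moment problem is studied in \cite{jtw,pastro}. To our knowledge, the resulting optimal bounds on Jensen's gap, the constant $\kappa_k$, the general family in Theorem~\ref{thm:nodes} and the limit in Theorem~\ref{thm:lognormal} are new.

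\section{Theory}

We first treat general functions and then specialize to the logarithm.

\subsection{General Bounds}

Fix $k\geq1$ and put $m=2k-1$. Let $D\subset\R^d$ be open and convex, let $f\colon D\to\R$ be $2k$ times differentiable, and let $X$ take values in $D$. We write
\[
\mu=\E X,\qquad Y=X-\mu,\qquad J=\mathcal{JG}(f,X),\qquad
f^{(i)}(x)[v]=\frac{d^i}{dt^i}f(x+tv)\Big|_{t=0}.
\]
For $d=1$ the last expression is $f^{(i)}(x)v^i$. The \emph{Taylor terms} are
\begin{equation}\label{eq:terms}
A_i=\frac1{i!}\E\{f^{(i)}(\mu)[Y]\},\qquad
B_i=\frac1{i!}\E\{f^{(i)}(X)[Y]\},\qquad 1\leq i\leq m.
\end{equation}
Note that $A_1=0$. We call $(f,X)$ \emph{admissible} if $f^{(2k)}(x)[v]\geq0$ for all $x$ and $v$, and if $X$, $f(X)$ and the variables in \eqref{eq:terms} are integrable. For $d=1$ these are the assumptions of the result that we improve.

\begin{thm}[Theorem 2 of \cite{mazur}]\label{thm:old}
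If $d=1$ and $(f,X)$ is admissible, then
\[
L_k:=\sum_{i=1}^mA_i\ \leq\ J\ \leq\ \sum_{i=1}^m(-1)^{i-1}B_i=:U_k.
\]
\end{thm}

On the space $\mathcal P_m$ of real polynomials in $s$ of degree at most $m$, define the linear functional
\begin{equation}\label{eq:Lambda}
\Lambda(\phi)=\frac1{m!}\sum_{i=1}^m(-1)^{i-1}\,i!\,
\bigl\{\phi^{(m-i)}(1)B_i-\phi^{(m-i)}(0)A_i\bigr\}.
\end{equation}
It depends only on the Taylor terms, and $L_k=\Lambda((s-1)^m)$, $U_k=\Lambda(s^m)$. Our bounds are
\begin{equation}\label{eq:new}
L_k^*=\max_R\Lambda\bigl((s-1)R^2\bigr),\qquad
U_k^*=\min_R\Lambda\bigl(sR^2\bigr),
\end{equation}
where $R$ ranges over the monic polynomials of degree $k-1$. We also put
\begin{equation}
\kappa_k=\prod_{l=1}^{k-1}\Bigl(2+2\cos\frac{\pi l}{2k-1}\Bigr)^{-2}.
\end{equation}

\begin{thm}\label{thm:main}
Let $(f,X)$ be admissible, in any dimension. Then
\begin{equation}\label{eq:chain}
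L_k\leq L_k^*\leq J\leq U_k^*\leq U_k
\end{equation}
and
\begin{equation}\label{eq:factor}
U_k^*-L_k^*\leq\kappa_k\,(U_k-L_k).
\end{equation}
If $k\geq2$ and $L_k<U_k$, all inequalities in \eqref{eq:chain} are strict. Moreover, there are monic polynomials $P_k,Q_k$ of degree $k-1$, depending only on $k$, such that the linear bounds
\begin{equation}\label{eq:linear}
\Lambda\bigl((s-1)Q_k^2\bigr)\leq J\leq\Lambda\bigl(sP_k^2\bigr)
\end{equation}
differ by exactly $\kappa_k(U_k-L_k)$. Finally, $\kappa_k\leq4e^{-4Gm/\pi}$, where $G=0.9159\ldots$ is Catalan's constant, and the ratio of the two sides tends to $1$ as $k\to\infty$.
\end{thm}

\begin{proof}
\emph{Step 1: a positive measure.} Let $g(s)=f(\mu+sY)$ for $s\in[0,1]$. The function $g^{(m)}$ is nondecreasing and everywhere differentiable, so it is absolutely continuous. For $\phi\in\mathcal P_m$, repeated integration by parts gives
\[
\int_0^1\phi\,g^{(m+1)}\,ds=\sum_{i=0}^m(-1)^{i-1}\bigl[\phi^{(m-i)}g^{(i)}\bigr]_0^1,
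\]
because $m$ is odd. The term with $i=0$ equals $-m!\,\phi_m\{f(X)-f(\mu)\}$, where $\phi_m$ is the coefficient of $s^m$ in $\phi$. Define a positive measure on $[0,1]$ by
\begin{equation}\label{eq:nu}
\nu(ds)=\frac1{m!}\,\E\{f^{(2k)}(\mu+sY)[Y]\}\,ds.
\end{equation}
Taking $\phi=1$ and using Tonelli's theorem shows that its mass is $B_m-A_m<\infty$. Fubini's theorem now yields
\begin{equation}\label{eq:identity}
\Lambda(\phi)=\phi_mJ+\int\phi\,d\nu,\qquad\phi\in\mathcal P_m.
\end{equation}
With $\Omega(s)=s^m+(1-s)^m$, it follows that
\begin{equation}\label{eq:errors}
U_k^*-J=\min_R\int sR^2d\nu,\qquad
J-L_k^*=\min_R\int(1-s)R^2d\nu,\qquad
U_k-L_k=\int\Omega\,d\nu.
\end{equation}
The minima exist by orthogonal projection and are nonnegative. The choices $R=s^{k-1}$ and $R=(s-1)^{k-1}$ give the outer inequalities in \eqref{eq:chain}.

If $L_k<U_k$, then $\nu\neq0$. Since $\nu$ has a density, both minima are then positive. For $k\geq2$, each minimizer is orthogonal to the constants with respect to its weight, so it changes sign in $(0,1)$. Hence neither $s^{k-1}$ nor $(s-1)^{k-1}$ is a minimizer, which proves strictness.

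\emph{Step 2: the polynomials $P_k$ and $Q_k$.} Put $s=\sin^2\theta$ with $\theta\in[0,\pi/2]$, and $c_l=\cos(\pi l/m)\in(0,1)$ for $1\leq l\leq k-1$. Define
\begin{equation}\label{eq:F}
F(\theta)=e^{\ii\theta}\prod_{l=1}^{k-1}(\cos2\theta+\ii c_l\sin2\theta)=e^{\ii m\theta}H(e^{-4\ii\theta}),\qquad
H(z)=\prod_{l=1}^{k-1}\Bigl(\frac{1+c_l}2+\frac{1-c_l}2z\Bigr).
\end{equation}
The factorization of $x^m+y^m$ over the roots of unity, at $x=s$ and $y=1-s$, gives
\[
|F|^2=\prod_{l=1}^{k-1}\Bigl\{s^2+(1-s)^2+2s(1-s)\cos\frac{2\pi l}m\Bigr\}=\Omega(s).
\]
By \eqref{eq:F}, $F$ equals $H(0)e^{\ii m\theta}$ plus a real combination of the $e^{\ii n\theta}$ with $n$ odd and $|n|\leq m-2$. Both $\sin((2j+1)\theta)/\sin\theta$ and $\cos((2j+1)\theta)/\cos\theta$ are polynomials in $s$ of degree $j$ with leading coefficient $(-4)^j$. Therefore
\begin{equation}\label{eq:PQ}
\operatorname{Im}F=C\sin\theta\,P_k(s),\qquad
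\operatorname{Re}F=C\cos\theta\,Q_k(s),\qquad C=(-4)^{k-1}H(0),
\end{equation}
with $P_k,Q_k$ monic of degree $k-1$. Since $C^2=1/\kappa_k$, we obtain
\begin{equation}\label{eq:sos}
sP_k^2+(1-s)Q_k^2=\kappa_k\Omega.
\end{equation}
Applying $\Lambda$ shows that the bounds in \eqref{eq:linear} differ by $\kappa_k(U_k-L_k)$. By \eqref{eq:new} they enclose $[L_k^*,U_k^*]$. This proves \eqref{eq:linear} and \eqref{eq:factor}.

\emph{Step 3: the size of $\kappa_k$.} The function $\psi(t)=\log(2\cos t)$ is smooth and concave on $[-\pi/4,\pi/4]$, and its integral over this interval is $G$. The midpoint rule with $m$ cells overestimates the integral, with error $O(m^{-2})$. Thus
\[
\log2-\tfrac12\log\kappa_k=\sum_{|l|\leq k-1}\psi\Bigl(\frac{\pi l}{2m}\Bigr)=\frac{2mG}\pi+\epsilon_m,\qquad 0\leq\epsilon_m=O(1/m),
\]
which gives the last assertion.
\end{proof}

The next theorem shows that neither the bounds nor the constant can be improved.

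\begin{thm}\label{thm:optimal}
Let $(f,X)$ be admissible with $L_k<U_k$, and let $L_k^*<J'<U_k^*$.
\begin{enumerate}
\item[(a)] There is an admissible pair on $\R$ with the same Taylor terms and with gap $J'$.
\item[(b)] Suppose that $d=1$, that $D$ is unbounded, and that the support of $X$ has at least $k$ points. Then the pair in (a) can be chosen on $D$, with the same mean $\mu$ and the same individual values of $f^{(i)}(\mu)$ and $\E Y^i$ for $0\leq i\leq m$.
\end{enumerate}
Furthermore, for every $k$ there is an admissible pair on $\R$ with $L_k<U_k$ and equality in \eqref{eq:factor}.
\end{thm}

\begin{proof}
\emph{Step 1: a construction.} Let $\ell$ be a linear functional on $\mathcal P_m$ that is \emph{strictly positive}, meaning that $\ell(\phi)>0$ whenever $\phi\neq0$ and $\phi\geq0$ on $[0,1]$. The functionals $\phi\mapsto\int\phi w\,ds$ with $0\leq w\in C_c^\infty(0,1)$ form a convex cone. Its dual cone consists of the polynomials that are nonnegative on $[0,1]$. Hence $\ell$ is interior to the closure of this cone and, by convexity, belongs to the cone. Fix a corresponding $w$, extended by zero, and $\delta\in(0,1)$ such that $w=0$ on $(-\infty,\delta]$.

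Let $\tilde Y$ be a centered variable with finitely many values. Suppose that it takes a value $y>0$ with probability $\varepsilon>0$, and that all its other values are at most $\delta y$. For a polynomial $T$ of degree at most $m$, put
\[
\tilde f(x)=T(x)+\frac1\varepsilon\int_0^1(x/y-t)_+^m\,w(t)\,dt.
\]
This function is smooth, equals $T$ near $0$, and satisfies $\tilde f^{(2k)}(x)=m!\,\varepsilon^{-1}y^{-2k}w(x/y)\geq0$. So $(\tilde f,\tilde Y)$ is admissible. Only the value $y$ contributes to \eqref{eq:nu}, and the measure of this pair is therefore $w(s)\,ds$.

\emph{Step 2: proof of (a).} Take $\ell(\phi)=\Lambda(\phi)-\phi_mJ'$. By the Markov--Luk\'acs theorem \cite[Theorem 1.21.1]{szego}, every $\phi\in\mathcal P_m$ that is nonnegative on $[0,1]$ has the form $sR_1^2+(1-s)R_2^2$ with $\deg R_1,\deg R_2\leq k-1$. If $R\neq0$ and $\deg R<k-1$, then $\ell(sR^2)$ and $\ell((1-s)R^2)$ are positive by \eqref{eq:identity}. If $R$ is monic of degree $k-1$, they are at least $U_k^*-J'$ and $J'-L_k^*$, respectively. So $\ell$ is strictly positive.

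Apply Step 1 with $\Pr(\tilde Y=2)=1/3$ and $\Pr(\tilde Y=-1)=2/3$. Since $\E\tilde Y^i>0$ for $i\geq2$, we can choose $T$ so that the new pair has the given $A_i$. By \eqref{eq:identity}, its functional $\tilde\Lambda$ agrees with $\ell$, and hence with $\Lambda$, on $\mathcal P_{m-1}$. Testing \eqref{eq:Lambda} on $(s-1)^{m-i}$ shows that it also has the given $B_i$. Its gap is then $\Lambda(s^m)-\ell(s^m)=J'$.

\emph{Step 3: proof of (b).} After a translation and possibly a reflection, $\mu=0$ and $D$ is unbounded above. Let $\gamma(x)=(x,\ldots,x^m)$. The vector $c=\E\gamma(X)$ is interior to the convex hull of $\gamma(D)$. Otherwise a nonzero polynomial of degree at most $m$ would be nonnegative on $D$ and vanish at $X$ almost surely, whereas such a polynomial has at most $k-1$ distinct zeros in $D$. So $c$ is interior to the convex hull of $\gamma(S)$ for some finite $S\subset D$.

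Choose $y>0$ with $\delta y\geq\max S$. Then choose $\varepsilon>0$ so small that $(c-\varepsilon\gamma(y))/(1-\varepsilon)$ lies in the convex hull of $\gamma(S)$. This gives a variable $\tilde Y$ as in Step 1 whose first $m$ moments are those of $X$. Take for $T$ the Taylor polynomial of $f$ at $0$, and conclude as in Step 2.

\emph{Step 4: equality in \eqref{eq:factor}.} Let $\nu_0$ be the image of the measure $d\theta/\Omega(\sin^2\theta)$ on $[0,\pi/2]$ under $s=\sin^2\theta$. The polynomial $H$ has no zeros in the closed unit disk, so
\[
\frac F\Omega=\frac1{\overline F}=\frac{e^{\ii m\theta}}{H(e^{4\ii\theta})}=\sum_{j\geq0}d_je^{\ii(m+4j)\theta}
\]
with real, absolutely summable $d_j$. If $\deg R\leq k-2$, then $\sin\theta\,R(s)$ is a combination of the $\sin n\theta$ with $n$ odd and $0<n<m$. Likewise, $\cos\theta\,R(s)$ is a combination of the corresponding cosines. Sines with distinct positive odd frequencies are orthogonal on $[0,\pi/2]$, and so are cosines. By \eqref{eq:PQ},
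\[
\int sP_kR\,d\nu_0=\int(1-s)Q_kR\,d\nu_0=0.
\]
Thus $P_k$ and $Q_k$ are the minimizers in \eqref{eq:errors} for every measure that agrees with $\nu_0$ on $\mathcal P_m$. Step 1, with $\ell(\phi)=\int\phi\,d\nu_0$, supplies an admissible pair with such a measure. For this pair, \eqref{eq:sos} gives equality in \eqref{eq:factor}.
\end{proof}

The extrema in \eqref{eq:new} are Schur complements, so the bounds have a closed form.

\begin{cor}\label{cor:explicit}
If $(f,X)$ is admissible, $k\geq2$ and $L_k<U_k$, then
\[
L_k^*=\frac{\det[\Lambda((s-1)s^{i+j})]_{i,j=0}^{k-1}}{\det[\Lambda((s-1)s^{i+j})]_{i,j=0}^{k-2}},\qquad
U_k^*=\frac{\det[\Lambda(s^{i+j+1})]_{i,j=0}^{k-1}}{\det[\Lambda(s^{i+j+1})]_{i,j=0}^{k-2}}.
\]
In particular,
\begin{equation}\label{eq:k2}
L_2^*=L_2+\frac{(B_1-2A_2-3A_3)^2}{3(B_2-A_2-3A_3)},\qquad
U_2^*=U_2-\frac{(B_1-2B_2+3B_3)^2}{3(A_2-B_2+3B_3)}.
\end{equation}
\end{cor}

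For $k=2$ we have $P_2=s-\frac23$ and $Q_2=s-\frac13$, and \eqref{eq:linear} becomes
\[
\frac{7A_2+3A_3+12B_1-4B_2}{27}\ \leq\ J\ \leq\ \frac{4A_2+15B_1-7B_2+3B_3}{27}.
\]
The length of this interval is always exactly $(U_2-L_2)/9$.

\begin{rem}
The identity \eqref{eq:identity} also helps under boundedness assumptions of the kind used in \cite{mishra}. Let $d=1$, $\alpha\leq f^{(2k)}\leq\beta$ and $\E Y^{2k}<\infty$. Then \eqref{eq:identity} holds with a signed measure whose density lies between $\alpha\E Y^{2k}/m!$ and $\beta\E Y^{2k}/m!$. Each monic $\phi$ of degree $m$ therefore confines $J$ to an interval of length $(\beta-\alpha)\E Y^{2k}\int_0^1|\phi|\,ds/m!$. The Lagrange remainder corresponds to $\phi=(s-1)^m$, for which the integral is $1/(2k)$. At the price of using the $B_i$, the monic Chebyshev polynomial of the second kind on $[0,1]$ reduces it to $4^{-m}$.
\end{rem}

In Theorem~\ref{thm:optimal}, the function $f$ is known only through the Taylor terms. We now allow it to be evaluated at other points, and we use the individual expectations $\E\{X^jf^{(i)}(X)\}$ that appear in the expanded form of Theorem~\ref{thm:old} in \cite{mazur}. Let $d=1$, choose integers $p,q\geq0$ with $p+q=m$, and define
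\begin{align}
u_j(x)&=\sum_{l=0}^j(-1)^l\binom{p+l}l\frac{j!}{(j-l)!}(x-\mu)^{j-l}f^{(q-l)}(x),\qquad0\leq j\leq q,\\
h(x)&=\sum_{i=1}^q(-1)^i\binom qi\binom mi^{-1}\frac{(x-\mu)^if^{(i)}(x)}{i!}.\label{eq:h}
\end{align}
Let $V$ be the span of the $2k$ functions $1,x,\ldots,x^p,u_0,\ldots,u_{q-1}$. Note that $V$ and $h$ involve derivatives of $f$, but not $f$ itself.

\begin{thm}\label{thm:nodes}
Suppose that $f^{(2k)}>0$ on the interval $D$, and that $X$, $X^p$ and $X^jf^{(i)}(X)$ are integrable for $0\leq j\leq i\leq q$. Then there is a variable $\hat X$ with at most $k$ values in $D$, unique in law, such that $\E v(\hat X)=\E v(X)$ for all $v\in V$. The number
\[
M_{p,q}=\E f(\hat X)-f(\mu)+\E h(\hat X)-\E h(X)
\]
satisfies
\begin{equation}\label{eq:nodes}
0\leq(-1)^q(J-M_{p,q})\leq\int s^q(1-s)^p\,d\nu,
\end{equation}
where $\nu$ is the (possibly infinite) measure \eqref{eq:nu}. Thus $M_{p,q}$ is a lower bound for even $q$ and an upper bound for odd $q$. It equals $J$ whenever $X$ has at most $k$ values.
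\end{thm}

\begin{proof}
We have $(-1)^l\binom{p+l}l=\binom{-p-1}l$. Leibniz's rule and Vandermonde's identity $\sum_l\binom{-p-1}l\binom{p+1}{t-l}=\binom0t$ give the first formula below, and comparing coefficients gives the second:
\begin{equation}\label{eq:uj}
u_j^{(p+1)}(x)=(x-\mu)^jf^{(2k)}(x),\qquad f+h=(-1)^q\frac{p!}{m!}\,u_q.
\end{equation}

Let $v$ be a combination of the functions spanning $V$. Then $v^{(p+1)}=\rho f^{(2k)}$ for a polynomial $\rho$ of degree less than $q$. Suppose that $v$ has $2k$ distinct zeros or $k$ distinct double zeros. By Rolle's theorem, $v'$ has $m$ distinct zeros and $\rho$ has $q$ distinct zeros, so $\rho=0$. Then $v$ is a polynomial of degree at most $m$ with $2k$ zeros, and the combination is trivial. Hence the $2k$ functions form a Chebyshev system, and values and first derivatives at any $k$ points can be interpolated uniquely from $V$.

The mean of an integrable random vector lies in the convex hull of its range. So some finitely supported law on $D$ agrees with that of $X$ on $V$. We now use the following fact \cite[Chapter II, Sections 2 and 3]{ks}: for a Chebyshev system of $2k$ continuous functions on a compact interval, every finite positive measure has the same integrals as a positive measure on that interval with at most $k$ atoms. This gives $\hat X$. The difference of two such laws is supported on at most $2k$ points and annihilates $V$, so it is zero.

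Choose $x_1<\dots<x_k$ in $D$ that include the values of $\hat X$, and take $v\in u_q+V$ with $v(x_l)=v'(x_l)=0$ for all $l$. We claim that $v\geq0$. By Rolle's theorem, $v'$ vanishes on a set
\[
Z_1=\{x_1<\xi_1<x_2<\dots<\xi_{k-1}<x_k\}.
\]
For $2\leq i\leq p+1$, the derivative $v^{(i)}$ vanishes on a set $Z_i$ of $2k-i$ points strictly interlacing $Z_{i-1}$. Now $v^{(p+1)}=\rho f^{(2k)}$ with $\rho$ monic of degree $q=|Z_{p+1}|$. So, for $i=p+1$, the function $v^{(i)}(x)$ has the sign of $\prod_{z\in Z_i}(x-z)$. This property passes from $i+1$ to $i$. Indeed, it gives the direction of strict monotonicity of $v^{(i)}$ on each component of $D\setminus Z_{i+1}$, and each component contains exactly one point of $Z_i$. For $i=1$ it says that the minimum of $v$ on each component of $D\setminus\{\xi_1,\ldots,\xi_{k-1}\}$ is attained at the corresponding $x_l$. The claim follows.

Since $\E v(\hat X)=0$ and $v-u_q\in V$, formula \eqref{eq:uj} gives
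\[
(-1)^q(J-M_{p,q})=\frac{p!}{m!}\{\E u_q(X)-\E u_q(\hat X)\}=\frac{p!}{m!}\,\E v(X)\geq0.
\]
For the other inequality, subtract from $u_q$ its Taylor polynomial of degree $p$ at $\mu$, which lies in $V$. The remainder is
\[
w(x)=\frac{(x-\mu)^{2k}}{p!}\int_0^1s^q(1-s)^pf^{(2k)}(\mu+s(x-\mu))\,ds\geq0.
\]
Hence $\E u_q(X)-\E u_q(\hat X)=\E w(X)-\E w(\hat X)\leq\E w(X)$, which completes the proof of \eqref{eq:nodes}. The last assertion follows from uniqueness.
\end{proof}

By \eqref{eq:identity} and \eqref{eq:nodes}, the extreme members of the family satisfy $L_k\leq M_{m,0}\leq J\leq M_{0,m}\leq U_k$ whenever they are defined and $(f,X)$ is admissible. Here $M_{m,0}$ is the classical Gauss bound, and for $k=1$ the bound $M_{0,1}$ is a known companion of Jensen's inequality \cite{matic}. The upper bound $M_{m-1,1}$ needs only ordinary moments and the two expectations $\E f'(X)$ and $\E\{Xf'(X)\}$.

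\begin{cor}\label{cor:convergence}
Let $f$ be real analytic on $D$ with $f^{(2k)}>0$ for all $k\geq1$, and let $X$ take values in a compact interval $K\subset D$. Then the lower bounds $M_{m,0}$ and the upper bounds $M_{m-1,1}$ converge to $J$ geometrically as $k\to\infty$.
\end{cor}

\begin{proof}
The construction of $\hat X$ can be carried out in $K$, and $\hat X$ has the same first $p$ moments as $X$. So $|J-M_{p,q}|$ is at most twice the uniform distance on $K$ from $f+h$ to the polynomials of degree at most $p$. Here $p\geq2k-2$, and $h=0$ or $h=-(x-\mu)f'/m$. By Bernstein's theorem, the best polynomial approximations of the analytic functions $f$ and $(x-\mu)f'$ converge geometrically on $K$.
\end{proof}

\subsection{Bounds for the Logarithm}

Let $f=-\log$, $X>0$ and $Z=X/\mu$. In this case, raising the order in Theorem~\ref{thm:old} can make the bounds useless. Indeed, \eqref{eq:identity} gives
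\[
J-L_k=\E\int_1^Z\Bigl(\frac{Z-t}t\Bigr)^m\frac{dt}t,\qquad
U_k-J=\E\int_1^Z\Bigl(\frac{t-1}t\Bigr)^m\frac{dt}t.
\]
Both inner integrals are nonnegative. By Fatou's lemma, $L_k\to-\infty$ if $\Pr(Z>2)>0$, and $U_k\to\infty$ if $\Pr(Z<1/2)>0$. This includes distributions covered by Corollary~\ref{cor:convergence}.

Theorem~\ref{thm:old} uses the moments $\E X^j$ with $|j|\leq r$, where $r=2k-1$. Since all even derivatives of $-\log$ of positive order are positive, the same moments allow us to apply Theorem~\ref{thm:nodes} with $r$ in place of $k$. The resulting bracket is the classical Chebyshev--Markov one, and \eqref{eq:nodes} gives an explicit estimate of its width.

\begin{cor}\label{cor:log}
Let $r\geq1$ and $\E X^r+\E X^{-r}<\infty$. Let $X_r^+$ and $X_r^-$ be the positive variables with at most $r$ values that have the moments of $X$ of orders $1-r,\ldots,r$ and $-r,\ldots,r-1$, respectively. Then $J$ lies between the two numbers $\log\mu-\E\log X_r^\pm$, and their distance $W_r$ satisfies
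\begin{equation}\label{eq:width}
W_r\leq\frac{((r-1)!)^2}{(2r-1)!}\,\E\frac{(Z-1)^{2r}}{Z^r}.
\end{equation}
\end{cor}

\begin{proof}
For $f=-\log$, the space $V$ is spanned by $x^{-q},\ldots,x^p$ and contains $h$. Hence $M_{p,q}=\log\mu-\E\log\hat X$. Take $(p,q)=(r,r-1)$ and $(r-1,r)$. The two values of $q$ have opposite parity, and adding the two instances of \eqref{eq:nodes} gives
\[
W_r\leq\E\int_0^1\frac{(s(1-s))^{r-1}(Z-1)^{2r}}{(1+s(Z-1))^{2r}}\,ds.
\]
The substitution $t=sZ/(1+s(Z-1))$ turns the inner integral into a beta integral and yields \eqref{eq:width}.
\end{proof}

\paragraph{The Log-Normal Case}
The log-normal distribution is not determined by its integer moments. The next theorem measures exactly how much this limits the estimation of the gap.

\begin{thm}\label{thm:lognormal}
Let $\log X$ be normal with variance $\sigma^2>0$. The bounds of Corollary~\ref{cor:log} are $(\sigma^2\pm W_r)/2$, and $W_r$ decreases to
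\begin{equation}\label{eq:theta}
W_\infty=\sigma^2\Bigl(\sum_{l\in\mathbb Z}(-1)^le^{-\sigma^2l^2}\Bigr)^2.
\end{equation}
Conversely, fix finitely many integer moments of $X$. Any interval that contains the gaps of all positive variables with these moments contains $[(\sigma^2-W_\infty)/2,(\sigma^2+W_\infty)/2]$.
\end{thm}

\begin{proof}
By scaling we may assume $\E\log X=0$. With $\tau=e^{-\sigma^2}$, we have $\E X^j=\tau^{-j^2/2}$ and $\log\mu=\sigma^2/2$. Since $1/X$ has the law of $X$, uniqueness shows that $1/X_r^-$ has the law of $X_r^+$. So the bounds are $(\sigma^2\pm W_r)/2$.

The variables $X_{r+1}^\pm$ have the moments of $X$ for $|j|\leq r$, and their gaps are the two numbers $(\sigma^2\pm W_{r+1})/2$. Applying Corollary~\ref{cor:log} to them gives $W_{r+1}\leq W_r$. They also prove the converse assertion. It remains to compute the limit.

Write $(z;\tau)_n=\prod_{l=0}^{n-1}(1-z\tau^l)$ and $\binom rj_\tau=(\tau;\tau)_r/\{(\tau;\tau)_j(\tau;\tau)_{r-j}\}$. We use the finite $q$-binomial theorem and Jacobi's triple product \cite{gasper}:
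\begin{gather*}
\sum_{j=0}^r(-1)^j\binom rj_\tau\tau^{j(j-1)/2}z^j=(z;\tau)_r,\\
\Theta(z):=\sum_{l\in\mathbb Z}\tau^{l^2}z^l=(\tau^2;\tau^2)_\infty(-\tau z;\tau^2)_\infty(-\tau/z;\tau^2)_\infty.
\end{gather*}

Let $\omega$ be the monic polynomial with simple zeros at the values of $X_r^-$. Its degree is $r$, since otherwise moment matching would give $\E\{X^{-r}\omega(X)^2\}=0$. It satisfies $\E\{X^{-i}\omega(X)\}=0$ for $1\leq i\leq r$, and these orthogonality relations determine it. We claim that
\[
\omega(x)=\sum_{j=0}^r(-1)^{r-j}\binom rj_\tau\tau^{(r-j)(1/2-j)}x^j.
\]
Indeed, for this polynomial the $q$-binomial theorem gives
\[
\E\{X^{-i}\omega(X)\}=(-1)^r\tau^{(r-i^2)/2}(\tau^{i-r};\tau)_r,
\]
which vanishes for $1\leq i\leq r$. Taking $i=0$, we also get
\[
\eta:=\E(X_r^+)^r-\E(X_r^-)^r=\E\omega(X)=\tau^{-r^2/2}(\tau;\tau)_r.
\]

Let $S^\pm(t)=\E(X_r^\pm+t)^{-1}$, and let $\Pi^\pm$ be their monic denominators, which have degree $r$. By moment matching, $S^+-S^-$ is $O(t^{r-1})$ at $0$ and is asymptotic to $(-1)^r\eta\,t^{-r-1}$ at infinity. Hence it equals $(-1)^r\eta\,t^{r-1}/(\Pi^+\Pi^-)$. Since $\log x=\int_0^\infty\{(1+t)^{-1}-(x+t)^{-1}\}\,dt$, we obtain
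\[
W_r=\eta\int_0^\infty\frac{t^{r-1}\,dt}{\Pi^+(t)\Pi^-(t)}.
\]
Now take $r=2n$ and put $\Theta_n(z)=\sum_{|l|\leq n}\binom{2n}{n+l}_\tau\tau^{l^2}z^l$. From $\Pi^-(t)=\omega(-t)$ and $\Pi^+(t)=t^r\Pi^-(1/t)/\Pi^-(0)$ we get $\Pi^\pm(t)=\tau^{\mp n/2-n^2}t^n\Theta_n(\tau^{\pm1/2}t)$. Therefore
\[
W_{2n}=(\tau;\tau)_{2n}\int_0^\infty\frac{dt}{t\,\Theta_n(\tau^{1/2}t)\Theta_n(\tau^{-1/2}t)}.
\]
The coefficients $\binom{2n}{n+l}_\tau$ lie between $1$ and $1/(\tau;\tau)_\infty$, and for fixed $l$ they tend to the latter value. So $\Theta_n(z)\to\Theta(z)/(\tau;\tau)_\infty$ and $\Theta_n(z)\geq1+\tau(z+1/z)$ for $z>0$, which justifies dominated convergence. The triple product, in bases $\tau^2$ and $\tau$, gives
\[
\Theta(\tau^{1/2}t)\Theta(\tau^{-1/2}t)=\frac{(\tau^2;\tau^2)_\infty^2}{(\tau;\tau)_\infty}\,\Psi(t),\qquad
\Psi(t)=\sum_{l\in\mathbb Z}\tau^{l^2/2}t^l.
\]
Since $1/\Psi(\tau^jt)=\tau^{j^2/2}t^j/\Psi(t)$, splitting $(0,\infty)$ at the powers of $\tau$ shows that
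\[
\int_0^\infty\frac{dt}{t\,\Psi(t)}=\int_\tau^1\frac{dt}t=\sigma^2.
\]
We conclude that $\lim W_r=\sigma^2(\tau;\tau)_\infty^4/(\tau^2;\tau^2)_\infty^2=\sigma^2\Theta(-1)^2$, which is \eqref{eq:theta}.
\end{proof}

By Poisson summation, $W_\infty\sim4\pi e^{-\pi^2/(2\sigma^2)}$ as $\sigma\to0$. For $\sigma=1$ we have $W_\infty\approx0.0904$. In contrast, the bounds of Theorem~\ref{thm:old} diverge for every $\sigma>0$.

\section{Applications}

\subsection{Examples with the Exponential Function}

Table~\ref{tab:exp} treats the two exponential examples of \cite{mazur} with $k=2$. For $f(x)=e^{x/2}$ and $X\sim\mathrm{Exponential}(1)$,
\[
(A_2,A_3,B_1,B_2,B_3)=\bigl(\tfrac{\sqrt e}8,\tfrac{\sqrt e}{24},1,\tfrac54,\tfrac{29}{24}\bigr).
\]
For $f(x)=e^x$ and $X\sim\mathrm{Normal}(0,1)$, these terms are $(\frac12,0,\sqrt e,\sqrt e,\frac23\sqrt e)$. In both cases \eqref{eq:k2} shortens the interval more than tenfold, and its lower end exceeds the two-node Gauss bound. As reported in \cite{mazur}, the upper bounds of \cite{liao,lee} are infinite in these examples.

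\begin{table}[ht]
\centering
\caption{Bounds on Jensen's gap for $k=2$, rounded outward.}\label{tab:exp}
\smallskip
\begin{tabular}{lcccc}
\toprule
 & Gap & Theorem~\ref{thm:old} & Gauss lower bound & Theorem~\ref{thm:main}\\
\midrule
$e^{x/2}$, exponential & $0.351$ & $[0.274,\,0.959]$ & $0.302$ & $[0.332,\,0.376]$\\
$e^x$, normal & $0.649$ & $[0.500,\,1.100]$ & $0.543$ & $[0.622,\,0.678]$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Random Vectors and Matrices}

The determinants in Corollary~\ref{cor:explicit} have size at most $k$, whatever the dimension of $X$. The sign condition holds for every $k$ when $f$ is a sum of exponentials of linear forms. It also holds for $f=-\log\det$ on positive definite matrices, because
\[
f^{(2k)}(x)[v]=m!\,\operatorname{tr}\{(x^{-1/2}vx^{-1/2})^{2k}\}\geq0
\]
for symmetric $v$. Theorem~\ref{thm:main} therefore applies to these functions whenever the required expectations are finite.

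\subsection{Log-Likelihood Estimation}

Let $X>0$ be a nonconstant importance weight with mean $p(x)$, and let $\overline X_n$ be the average of $n$ independent copies of $X$. Then $\mathcal{JG}(-\log,\overline X_n)$ is the distance from the importance-weighted bound \cite{burda} to $\log p(x)$. The tightening of the bounds as $n$ grows is supported empirically in \cite{mazur}. Corollary~\ref{cor:log} gives a rate.

Let $r=2k-1$, assume $\E X^{4r}+\E X^{-2r}<\infty$, and put $Z_n=\overline X_n/\mu$. The Marcinkiewicz--Zygmund inequality gives $\E(Z_n-1)^{4r}=O(n^{-2r})$, and convexity gives $\E Z_n^{-2r}\leq\E Z_1^{-2r}$. By \eqref{eq:width} and the Cauchy--Schwarz inequality, the bracket for $\overline X_n$ has width
\[
W_r=O\bigl(n^{-(2k-1)}\bigr).
\]
Theorem~\ref{thm:old} uses the same moments of $\overline X_n$. By \eqref{eq:nu} and \eqref{eq:errors}, its width is at least a positive constant times $\E\{(Z_n-1)^{2k}\mathbf 1_{Z_n\leq2}\}$. By the central limit theorem, this is at least a positive constant times $n^{-k}$ for large $n$.

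\section{Conclusions}

Under the hypothesis $f^{(2k)}\geq0$, we have determined the best bounds on Jensen's gap that follow from the Taylor terms of \cite{mazur}. They shorten the earlier interval by a sharp factor that is exponential in $k$, uniformly over functions, distributions and dimensions. We have also given two-sided bounds of Gauss type for scalar variables, and found the exact limit of integer-moment methods for the logarithm of a log-normal variable.

\paragraph{Limitations}
The optimality in Theorem~\ref{thm:optimal} is relative to the data listed there. Further knowledge of $f$ can give better bounds, as it does for the logarithm, and we do not claim that Theorems~\ref{thm:main} and~\ref{thm:nodes} together are optimal for each fixed $f$. All our statements concern exact expectations. If these are estimated from samples, the statistical error needs a separate analysis.

\end{document}
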